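\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\iu}{\mathrm i}
\newcommand{\X}{\mathcal X}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\osc}{osc}

\title{Minimal Sets of Controllable Generators for Congestion Management
Near Generic Operating Points of Nonlinear Power Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies which generators must be controllable for congestion to be
manageable at nominal frequency, a question left open by Wang, Liu, Pang, Low
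and Mei. A set $S$ is called $k$-sufficient if, whenever at most $k$ network
limits are binding, it can absorb every small load change that all generators
together can absorb by a small redispatch. Capacity limits are assumed slack.
For almost all network parameters and operating points, we prove that $S$ is
$k$-sufficient if and only if $|S\cap X|+\nu|N(X)|\ge k+1$ for every set $X$ of
buses containing an uncontrolled generator, where $N(X)$ is the set of outside
neighbors of $X$. Here $\nu=1$ for lossless nonlinear power flow with constant
voltage magnitudes, and $\nu=2$ for lossy AC power flow with shunt loads and
limits on currents and voltages. Consequently, all minimal sets have the same
size, and a greedy algorithm finds a cheapest one. For the first model we
further give a disjoint-path formula for prescribed lines. We also bound, for
randomly perturbed susceptances, the fractional moments of the first-order
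redispatch that replaces an uncontrolled generator. This bound uses only data
along $k+1$ paths and is independent of the network size. In contrast, deciding
whether one line can be regulated at every operating point is coNP-hard.
\end{abstract}

\section{Introduction}

Restoring frequency and relieving congestion place very different demands on
the controllable generators. Frequency is common to all buses in steady state,
so one generator with enough reserve can restore it from any location. The flow
on a line depends on where power is injected, and a poorly placed set of
generators may have no influence on it at all.

Distributed frequency controllers that enforce line limits are designed in
\cite{Mallada,PartII} for linearized models, with a controller at every bus or
area. Partial control coverage is treated in \cite{Pang}, and in \cite{Source}
for a nonlinear network-preserving model without load measurement. Line limits
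are left out of \cite{Source}, because an arbitrary set of controllable
generators may be unable to enforce them. That paper closes by asking for the
minimal set that can.

Existing work related to this question falls into two categories. The first
selects actuators numerically for a given linear model, by mixed-integer
programming over finite ranges of injections \cite{Mora} or by
sparsity-promoting control \cite{AlDigs}. The second derives topological
properties of DC power flow. In \cite{Baillieul}, two buses are shown to suffice
for one congested line, and vertex cuts are shown to bound the rank of blocks of
the shift factor matrix from above. The simple cycle criterion of \cite{Guo}
decides, for almost all susceptances, whether a single outage distribution
factor vanishes. Graph conditions are also known for placing flow control
devices \cite{Leibfried} and for decoupling disturbances at known locations
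\cite{Lebon}. These works do not characterize the sets of generators that can
handle several binding limits whose locations are unknown in advance.

In this context, we give such a characterization for two nonlinear
network-preserving models. It concerns small load changes with slack capacity
limits. As in \cite{Guo}, it holds outside a set of measure zero. The main
results are as follows.
\begin{enumerate}
\item \emph{Criterion:} A set of generators can replace the whole fleet against
any $k$ binding limits if and only if a cut condition holds
(Theorem~\ref{thm:main}). In the lossless constant-voltage model, the condition
asks for $k+1$ disjoint paths from each uncontrolled generator to controlled
ones. In the lossy AC model, each bus of a cut counts twice.
\item \emph{Selection:} The minimal sets are the bases of a matroid. A cheapest
one is found with one maximum flow per generator (Theorem~\ref{thm:greedy}).
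\item \emph{Prescribed lines:} In the constant-voltage model, the generic rank
of the sensitivity from any generators to any lines is given by a disjoint-path
formula (Theorem~\ref{thm:rank}).
\item \emph{Redispatch:} In the same model with randomly perturbed
susceptances, the first-order effort needed to replace a generator obeys a
moment bound that depends only on data along its $k+1$ paths. It does not depend
on the size of the network or on where the congested lines are
(Theorem~\ref{thm:effort}).
\item \emph{Large disturbances:} In the same model, a set violating the cut
condition can fail however large its redispatch. Regulation at every operating
point is certified under an explicit angle bound, and is coNP-hard to decide in
general (Theorem~\ref{thm:large}).
\end{enumerate}

Several ideas come from other fields. Generic ranks are expressed by disjoint
paths in \cite{Woude} for systems with independent entries, and in \cite{LLW}
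for Laplacians with nodal outputs. Line flows are differences of nodal values,
and the AC Jacobian has dependent entries, so neither result applies directly.
Generic solvability of a given linear circuit is classically decided by matroid
methods \cite{Recski}, and our rank formula has the form of a Dilworth
truncation \cite{Lovasz}. When $\nu=1$ and every bus is a candidate, the
selection problem that results from our criterion is the source location problem
solved greedily in \cite{NII}. The main new contributions are the criterion
itself and the bound on redispatch.

Section II presents the models and Section III the problem. Minimal sets are
characterized in Section IV. Section V treats the size of the redispatch and
large disturbances. Section VI gives a feedback implementation, Section VII
works out the New England system, and Section VIII concludes. Proofs are in the
appendices.

\section{Power System Models}

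\subsection{Power Network}
The network is a connected simple graph $(\mathcal N,\mathcal E)$ with $n\ge2$
buses. For $X\subseteq\mathcal N$, let $N(X)$ be the set of buses outside $X$
adjacent to $X$. For a line $e=(i,j)$, write $a_e=\mathbf e_i-\mathbf e_j$ and
$\theta_e=\theta_i-\theta_j$, where $\mathbf e_i$ is a unit vector and
$\theta_i$ a voltage angle. The Laplacian with weights $w$ is
$L_w=\sum_e w_ea_ea_e^T$. The set of ends of the lines in $F$ is $\mathcal N(F)$.

The set $C\subseteq\mathcal N$ of generator buses is called the \emph{fleet}.
Generator $i$ has active power set-point $u_i$, and $u_i=0$ for $i\notin C$.
The generators in a nonempty set $S\subseteq C$ are controllable. The others
keep their set-points.

\subsection{Steady States at Nominal Frequency}

\subsubsection{Model I}
Lines are lossless and voltage magnitudes are constant \cite{Bergen}. The load
at bus $i$ satisfies
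\begin{equation}\label{eq:I}
p_i=u_i-\sum_{j\sim i}B_{ij}\sin(\theta_i-\theta_j),
\end{equation}
where $B_e>0$ and $|\theta_e|<\pi/2$. The \emph{monitored quantities} are the
line flows $P_e=B_e\sin\theta_e$. We set $\nu=1$ and $\F=\R$.

\subsubsection{Model II}
Let $z_i=V_ie^{\iu\theta_i}$ with $V_i>0$. The complex constant-power load at
bus $i$ satisfies
\begin{equation}\label{eq:II}
p_i=u_i+\iu Q_i(u_i,V_i)-\sigma_iV_i^2
-\sum_{j\sim i}\bar Y_{ij}(V_i^2-z_i\bar z_j).
\end{equation}
Here $Y_e\in\mathbb C\setminus\{0\}$ is a series admittance, and
$\sigma_i\in\mathbb C$ represents shunts and constant-impedance load. The
function $Q_i$ is the steady-state reactive output of generator $i$ under its
excitation control. It is any fixed real-analytic function on a connected open
domain, and $Q_i=0$ for $i\notin C$. The monitored quantities are the voltages
$V_i$ and the squared currents $|Y_{ij}|^2|z_i-z_j|^2$. We set $\nu=2$ and
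$\F=\mathbb C$.

In both models an \emph{operating point} consists of the bus voltages and the
set-points, and it determines the loads $p$. A \emph{configuration} is an
operating point together with the network parameters, $B$ or $(Y,\sigma)$.
Configurations form a connected open set.

\subsection{Linearization and Generic Configurations}
Let $M$ be a set of monitored quantities, with values $g_M$. Let $\Phi_{S,M}$
map the bus voltages and $u_S$ to $(p,g_M)$, the other set-points being fixed.
After an invertible change of the load coordinates, its derivative is the
real-linear map
\begin{equation}\label{eq:D}
D_{S,M}(\zeta,\delta u)=\Big(\sum_{s\in S}c_s\,\delta u_s\,\mathbf e_s-A\zeta,\;
J_M\zeta\Big),\qquad (A\zeta)_i=(L_w\zeta)_i+t_i\re\zeta_i,
\end{equation}
where $\zeta\in\F^n$ and $J_M$ is the derivative of $g_M$.

In Model I, $\zeta=\delta\theta$, $w_e=B_e\cos\theta_e$, $t=0$ and $c_i=1$.
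In Model II, put $\zeta_i=\delta V_i/V_i+\iu\,\delta\theta_i$. Then
\[
\delta(V_i^2-z_i\bar z_j)=2(V_i^2-z_i\bar z_j)\re\zeta_i
+z_i\bar z_j\overline{(\zeta_i-\zeta_j)} .
\]
Conjugating the linearization of \eqref{eq:II} and multiplying it by
$e^{2\iu\theta_i}$ gives \eqref{eq:D} with
\[
w_{ij}=Y_{ij}z_iz_j,\qquad c_i=e^{2\iu\theta_i}(1-\iu\,\partial_uQ_i),\qquad
t_i=2z_i^2\bar\sigma_i+(\text{terms free of }\sigma).
\]
In both models, therefore, changing the network parameters at a fixed operating
point moves $w$ freely, and also $t$ in Model II. It changes neither $c$ nor the
row space of $J_M$.

We call $\zeta$ a \emph{rotation} on a set of buses if it is a common angle
shift there. That is, $\zeta$ is constant on the set, and purely imaginary in
Model II.

A configuration is \emph{generic} if the following hold.
\begin{itemize}
\item[\textbf{G1:}] For all $S$ and $M$, the map $D_{S,M}$ has the largest rank
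that it attains over all configurations. The same holds for each map obtained
from it by adding a free input in $\F$ to the load coordinate of one bus.
\item[\textbf{G2:}] The Laplacian of every connected induced subgraph, with
weights $w$, has only constant vectors in its kernel.
\item[\textbf{G3:}] In Model II, the numbers $c_i$, $i\in C$, are pairwise
linearly independent over $\R$, and $\sin\theta_e\ne0$ for every line.
\end{itemize}
Each of these finitely many requirements fails only on the zero set of a nonzero
analytic function. Hence generic configurations form an open set of full
measure. In Model I genericity depends only on $w$. So it holds for almost every
$B$ at any given $\theta$, and for almost every $B$ it holds at all operating
points with sufficiently small angle differences.

\section{Formulation of the Minimal Set Problem}

We make the following assumption throughout.
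\begin{itemize}
\item[\textbf{A1:}] No generator capacity limit is binding at the operating
point.
\end{itemize}
Some congestion cannot be relieved by any redispatch. The natural requirement is
thus that $S$ do as well as the fleet.

\begin{definition}\label{def:suff}
The set $S$ is \emph{$k$-sufficient} at an operating point if the following
holds. Take any upper and lower limits on the monitored quantities that are met
at this point, with at most $k$ quantities at a limit. Take any neighborhood $O$
of the point. Then there is a neighborhood $O'$ such that, for each operating
point in $O'$ meeting the limits, some operating point in $O$ meets the limits,
serves the same loads, and keeps the original set-points outside $S$.
\end{definition}

\begin{definition}
The set $S$ \emph{regulates} $M$ at an operating point if $D_{S,M}$ is onto.
\end{definition}

If $S$ regulates $M$, the implicit function theorem lets $S$ assign any nearby
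values to $g_M$, for any nearby loads, at nominal frequency. The \emph{minimal
set problem} is to find a $k$-sufficient set of least total cost, given a
nonnegative cost for making each generator controllable.

\section{Characterization of Minimal Sets}

\subsection{The Cut Condition}
Define $\capa_S(X)=|S\cap X|+\nu|N(X)|$, and consider the following condition.
\begin{itemize}
\item[\textbf{C1:}] $\capa_S(X)\ge k+1$ for every $X\subseteq\mathcal N$ that
contains a generator of $C\setminus S$.
\end{itemize}

\begin{theorem}\label{thm:main}
Suppose A1 holds and $k\ge0$. At a generic configuration of Model I or Model II,
the following assertions are equivalent.
\begin{enumerate}
\item C1 holds.
\item $D_{S,M}$ and $D_{C,M}$ have the same range whenever $|M|\le k$.
\item $S$ regulates every $M$ with $|M|\le k$ that the fleet regulates.
\item $S$ is $k$-sufficient.
\end{enumerate}
\end{theorem}

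The proof is given in Appendix A. Since C1 involves only the graph, one choice
of $S$ serves almost all parameters and operating points, however heavy the
loading.

A \emph{$(k+1)$-fan} from a bus $v$ is a set of $k+1$ paths of positive length
that start at $v$ and are otherwise disjoint. For $\nu=1$, Menger's theorem shows
that C1 holds exactly when every generator outside $S$ has a $(k+1)$-fan with
all ends in $S$. Thus any $k+1$ generators suffice in a $(k+1)$-connected
network, whereas a generator bus of degree at most $k$ must be controlled.

In Model II a bus of a cut transmits both an angle and a magnitude, which
explains the factor two. Active power usually has a weak effect on magnitudes.
It is therefore prudent to choose $S$ with $\nu=1$. Such a set also satisfies C1
with $\nu=2$.

\subsection{Optimal Selection}

\begin{theorem}\label{thm:greedy}
For $\nu\in\{1,2\}$ and $k\ge0$, the inclusion-minimal sets satisfying C1 are
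the bases of a matroid on $C$. In particular, they have the same size. Start
from $S=C$, visit the generators in order of decreasing cost, and remove each
one whose removal preserves C1. This gives a set of least cost satisfying C1, in
time $O((k+1)|C||\mathcal E|)$.
\end{theorem}

The proof is given in Appendix B. Together, Theorems \ref{thm:main} and
\ref{thm:greedy} solve the minimal set problem at generic configurations.

\subsection{Prescribed Lines}
Fewer generators may do if the critical lines are known. In Model I, let
$\rho(M,S)$ be the rank of the map $\delta u\mapsto J_ML_w^\dagger\delta u$ on
vectors supported in $S$ with zero sum. Then $S$ regulates $M$ if and only if
$\rho(M,S)=|M|$. Let $\kappa(M,S)$ be the largest number of vertex-disjoint
paths from $\mathcal N(M)$ to $S$, paths of length zero being allowed.

\begin{theorem}\label{thm:rank}
At a generic configuration of Model I,
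\begin{equation}\label{eq:rank}
\rho(M,S)=\min\sum_j\big(\kappa(M_j,S)-1\big),
\end{equation}
where the minimum is over all partitions of $M$ into nonempty sets $M_j$. Hence
$S$ regulates $M$ if and only if
\begin{equation}\label{eq:hall}
\kappa(M',S)\ge|M'|+1\quad\text{for every nonempty }M'\subseteq M.
\end{equation}
Every minimal nonempty $S\subseteq C$ with $\rho(M,S)=\rho(M,C)$ has exactly
$\rho(M,C)+1$ elements.
\end{theorem}

The model of \cite{Source} has variable voltages, lossless lines and
constant-power loads. Its parameters form a null subset of those of Model II, so
Theorem~\ref{thm:main} does not cover it. The path condition nevertheless
remains sufficient for networks of this type.

\begin{corollary}\label{cor:source}
In \eqref{eq:II}, let $Y_e=-\iu B_e$ with $B_e>0$, and let $\sigma=0$. Suppose
$\partial_VQ_i(u_i^0,1)<0$ for some $u_i^0$, for each $i\in C$. If
\eqref{eq:hall} holds, then $S$ regulates the active flows on $M$ for almost all
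susceptances and operating points.
\end{corollary}

Both results are proved in Appendix C.

\section{Required Redispatch and Large Disturbances}

This section concerns Model I.

\subsection{A Bound Independent of Network Size}
A rank condition alone leaves open whether the redispatch required of $S$ grows
with the network. We now show that it is governed by the fans.

Let $T$ be the set of lines of a $(k+1)$-fan from $v$ to $s_0,\dots,s_k$, and let
$\ell=|T|$. For a set $M$ of lines, define
\[
\Gamma_v=\min\Big\{\|\alpha\|_1:\ \sum_j\alpha_j=1,\quad
J_ML_w^\dagger\Big(\sum_j\alpha_j\mathbf e_{s_j}-\mathbf e_v\Big)=0\Big\},
\]
with $\min\emptyset=\infty$. This is the total redispatch at the ends of the fan
that replaces one unit at $v$, both in the power balance and on the lines of
$M$. The replacement is exact to first order in Model I. In the DC model it is
exact for redispatch of any size.

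\begin{theorem}\label{thm:effort}
Let the weights $w_e$, $e\in T$, be independent positive random variables with
densities at most $\phi$. Let all other weights be arbitrary positive constants.
Suppose that $\sum_{i\in\mathcal N(T)}\sum_{j\sim i}w_{ij}\le W$ almost surely.
Then, for every fixed set $M$ of at most $k$ lines and every $0<\beta<1$,
\begin{equation}\label{eq:effort}
\mathbb E\,\Gamma_v^\beta\le
2^\beta\Big(1+\frac{(\ell W\phi)^\beta}{1-\beta}\Big)^{\ell}.
\end{equation}
\end{theorem}

The proof is given in Appendix D. At fixed angles, independent susceptances give
independent weights. Only the lines of the fan need to be random, and the rest
of the network may be chosen adversarially. By Markov's inequality,
\[
\Pr(\Gamma_v>r)\le\sqrt{2/r}\,\big(1+2\sqrt{\ell W\phi}\big)^\ell .
\]
If each generator outside $S$ has such a fan into $S$, then any redispatch
$\delta u$ of the fleet is matched to first order by a redispatch of $S$ of
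total size at most
$\sum_{s\in S}|\delta u_s|+\sum_{v\in C\setminus S}\Gamma_v|\delta u_v|$.
The constant in \eqref{eq:effort} is too crude for sizing reserves. Its
significance is that it involves neither $n$ nor the location of $M$.

\subsection{Large Disturbances}
Theorem~\ref{thm:main} is local and excludes a null set. The next result
describes what happens beyond these restrictions. Give the zero-sum vectors the
inner product $b^TL_B^\dagger b'$, with norm $\|\cdot\|_B$. Let $\Pi_S$ be the
orthogonal projection onto those supported in $S$, and put
\[
\mu(M,S)=\min\big\{\|\Pi_Sb\|_B:\ b\in\operatorname{span}\{a_e:e\in M\},\
\|b\|_B=1\big\}.
\]

\begin{theorem}\label{thm:large}
In Model I the following assertions are true.
\begin{enumerate}
\item Suppose C1 fails, and fix the set-points outside $S$. For almost every $B$
there are loads $p$, a set $M$ of at most $k$ lines and a rating $r>0$ with the
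following property. Redispatch of the fleet can serve $p$ with $|P_e|\le r$ on
$M$, but no choice of $u_S\in\R^S$ can.
\item Let $M\neq\emptyset$ contain no cycle, and let $0\le\gamma<\pi/2$ satisfy
$\tan^2(\gamma/2)<\mu(M,S)$. Then $S$ regulates $M$ at every operating point
with $\max_e|\theta_e|\le\gamma$.
\item It is coNP-hard to decide whether a given $S$ regulates one given line at
every operating point, even if all susceptances equal one.
\end{enumerate}
\end{theorem}

The proof is given in Appendix E. By Theorem~\ref{thm:rank}, condition
\eqref{eq:hall} gives $\mu(M,S)>0$ for almost every $B$. Assertion 3) shows
that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time test can take the place
of \eqref{eq:hall} when all operating points are required.

\section{Implementation Without Load Measurement}

A regulating set can enforce the limits by feedback. We use a standard low-gain
integral design in the spirit of \cite{Davison,SimpsonPorco}, under the
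following small-signal stability assumption on primary control.
\begin{itemize}
\item[\textbf{A2:}] After eliminating algebraic variables and the reference
angle, the dynamics are $\dot\psi=f(\psi,u,p)$ with $f$ smooth. The matrix
$\partial_\psi f$ is Hurwitz at the operating point. The measured frequency
deviation $\omega$ and the monitored quantities are smooth in $(\psi,u,p)$.
Nearby equilibria correspond smoothly to the solutions of \eqref{eq:I} or
\eqref{eq:II} with $p$ replaced by $p+d\omega$, for a fixed vector $d$ of damping
and droop coefficients.
\end{itemize}

Mark values at the operating point by an asterisk. Let $y=(\omega,g_M)$ and
$\mathcal Y=\{0\}\times\prod_{m\in M}[\underline g_m,\overline g_m]$. With
$\Pi_{\mathcal Y}$ the Euclidean projection, the controller is
\begin{equation}\label{eq:ctrl}
u_S=u_S^*+R\xi,\qquad
\dot\xi=\varepsilon\big(\Pi_{\mathcal Y}(y-\xi)-y\big).
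\end{equation}
Each entry of $\xi$ is computed from a single measurement and sent to $S$.

\begin{proposition}\label{prop:ctrl}
Suppose A1 and A2 hold, $y^*\in\mathcal Y$, and $S$ regulates $M$. There is a
constant matrix $R$ such that, for all small $\varepsilon>0$ and all constant
$p$ near $p^*$, the closed loop has a locally exponentially stable equilibrium
near the operating point. At this equilibrium the frequency is nominal and the
limits on $M$ hold exactly.
\end{proposition}

The proof is given in Appendix F. The matrix $R$ is computed from the model at
the operating point, and load changes need not be measured. We make no claim of
economic optimality for \eqref{eq:ctrl}.

\section{Case Study}

We apply Model I to the New England 39-bus system \cite{Athay}, the test system
of \cite{Source}. Step-up transformers are not monitored, so each generator is
placed at its network bus. Generators G30 to G39 are then at buses
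$2,6,10,19,20,22,23,25,29,39$, respectively. Table~\ref{tab:ne} follows from C1
by inspection, with no simulation.

\begin{table}[h]
\centering
\caption{Minimal $k$-sufficient sets at generic configurations}
\label{tab:ne}
\begin{tabular}{ccl}
\hline
$k$ & Size & Minimal sets\\
\hline
0 & 1 & any one generator\\
1 & 3 & G34, G38, and one of G35, G36\\
2 & 8 & all except G30 and G31\\
$\ge3$ & 10 & all generators\\
\hline
\end{tabular}
\end{table}

For $k=1$, each of the sets $\{20\}$, $\{21,22,23,24\}$ and $\{28,29\}$ has one
outside neighbor, so each must contain a controlled generator. One in each is
enough, because buses 19, 22 and 23 then have fans or are controlled, and
deleting these sets and bus 19 leaves a 2-connected graph containing buses 16
and 26. For $k=2$, the eight generator buses of degree at most two must be
controlled. Buses 2 and 6 have degree three. They have the fans
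\[
2\text{-}25,\quad 2\text{-}1\text{-}39,\quad
2\text{-}3\text{-}4\text{-}14\text{-}13\text{-}10
\qquad\text{and}\qquad
6\text{-}11\text{-}10,\quad 6\text{-}7\text{-}8\text{-}9\text{-}39,\quad
6\text{-}5\text{-}4\text{-}14\text{-}15\text{-}16\text{-}19 .
\]
The four generators controlled in \cite{Source}, namely G32, G36, G38 and G39,
are not 1-sufficient, since they cannot change the flow on line $(16,19)$. Three
suitably placed generators are.

\section{Conclusion}

We have characterized the sets of generators that can replace the whole fleet
against any $k$ binding limits, near generic operating points of two nonlinear
models. The criterion is a cut condition, and its minimal solutions are found
greedily. In the constant-voltage model, the paths that certify the criterion
also bound the required redispatch in probability, independently of the network
size.

We have not treated binding capacity limits or the economic loss caused by
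leaving generators uncontrolled. An exact criterion for lossless networks with
variable voltages and purely constant-power loads also remains open, as does an
analogue of Theorem~\ref{thm:effort} for Model II.

\appendices

\section{Proof of Theorem \ref{thm:main}}

All dimensions are real. Transposes refer to the inner product
$\langle x,\zeta\rangle=\re\sum_i\bar x_i\zeta_i$. Fix $S$ and $M$, and let
$\Lambda$ be the range of $J_M^T$. A pair $(x,\lambda)$ is orthogonal to the
range of $D_{S,M}$ if and only if
\begin{equation}\label{eq:adj}
A^Tx=J_M^T\lambda,\qquad \langle x_s,c_s\rangle=0\quad(s\in S).
\end{equation}
Let $\X$ be the space of vectors $x$ occurring in such pairs, and let $Z$ be the
union of their supports. Define
\[
\X_Z=\{x:\ \operatorname{supp}x\subseteq Z,\ \langle x_s,c_s\rangle=0
\text{ for }s\in S\},\qquad \Sigma=\Lambda+A^T\X_Z .
\]
The map $x\mapsto A^Tx$ modulo $\Lambda$, defined on $\X_Z$, has kernel $\X$.
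Therefore
\begin{equation}\label{eq:dim}
\dim\Sigma=\dim\Lambda+\nu|Z|-|S\cap Z|-\dim\X .
\end{equation}
Let $K$ be the set of lines with at least one end in $Z$. The following lemma is
the key step.

\begin{lemma}\label{lem:key}
At a generic configuration, every $\zeta\perp\Sigma$ is a rotation on each
connected component of the graph formed by $K$.
\end{lemma}

\begin{proof}
Vary the network parameters at the fixed operating point. Then $c$ and $\Lambda$
do not change. By G1, the solution space of \eqref{eq:adj} has locally constant
dimension. So does its subspace with $x_i=0$, for each $i$, since this is the
orthogonal complement of the range of the enlarged map in G1. Hence $Z$ and
$\X_Z$ are locally constant, and each solution of \eqref{eq:adj} extends smoothly
to nearby parameters.

Choose $x\in\X$ with support exactly $Z$, and extend it in this way.
Differentiating $A^Tx\in\Lambda$ gives $\dot A^Tx+A^T\dot x\in\Lambda$ with
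$\dot x\in\X_Z$. Thus $\dot A^Tx\in\Sigma$, and $\langle x,\dot A\zeta\rangle=0$
for every variation of the parameters. Varying one weight gives
\[
\re\big[\overline{(x_i-x_j)}\,\dot w_{ij}\,(\zeta_i-\zeta_j)\big]=0
\quad\text{for all }\dot w_{ij}\in\F .
\]
Consequently,
\begin{equation}\label{eq:active}
\zeta_i=\zeta_j\quad\text{on every line with }x_i\ne x_j .
\end{equation}
In Model II, varying $t_i$ gives $\re(\bar x_i\dot t_i)\re\zeta_i=0$ for all
$\dot t_i\in\mathbb C$. So in that model $\re\zeta_i=0$ for all $i\in Z$.

It remains to treat the lines inside $Z$ with $x_i=x_j$. Let $H\subseteq Z$ be a
maximal connected set of buses on which $x$ is constant. The constant is
nonzero, so $H$ contains at most one bus of $S$. Indeed, in Model I we have $x=0$
on $S$. In Model II, G3 prevents a nonzero number from being orthogonal to two
of the $c_s$.

By \eqref{eq:active}, $\zeta$ has zero difference on every line leaving $H$.
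Also $t_i\re\zeta_i=0$ on $H$. Hence $(A\zeta)_i=(L^H\zeta)_i$ for $i\in H$, where
$L^H$ is the Laplacian of the subgraph induced by $H$. For $i\in H\setminus S$,
every vector supported at $i$ belongs to $\X_Z$, so $\zeta\perp A^T\X_Z$ gives
$(L^H\zeta)_i=0$. The entries of $L^H\zeta$ sum to zero, so the remaining entry,
if there is one, vanishes too. By G2, $\zeta$ is constant on $H$.

Thus $\zeta$ has zero difference on all lines of $K$. Each component of $K$ meets
$Z$, so in Model II its common value is purely imaginary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $K_j$ be the components of $K$, and put $Z_j=Z\cap\mathcal N(K_j)$. The sets
$Z_j$ partition $Z$, and $\mathcal N(K_j)=Z_j\cup N(Z_j)$. Lemma~\ref{lem:key}
gives $\dim\Sigma\ge\sum_j(\nu|\mathcal N(K_j)|-1)$. With \eqref{eq:dim}, this
yields
\begin{equation}\label{eq:count}
\sum_j\big(\capa_S(Z_j)-1\big)\le\dim\Lambda-\dim\X .
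\end{equation}
Every summand is nonnegative, because $N(Z_j)=\emptyset$ forces
$Z_j=\mathcal N\supseteq S$. Taking $M=\emptyset$ gives $\X=\{0\}$. So
$D_{S,\emptyset}$ is onto for every nonempty $S$.

\emph{1) implies 2).} Suppose the two ranges differ for some $M$ with
$|M|\le k$. Then some $x\in\X$ has $\langle x_v,c_v\rangle\ne0$ at a generator
$v\in C\setminus S$. Hence $\dim\X\ge1$ and $v\in Z_j$ for some $j$. By
\eqref{eq:count}, $\capa_S(Z_j)\le k$, which violates C1.

\emph{2) implies 4).} Let $M$ be the set of quantities at a limit. Shrink $O$ so
that all other limits hold throughout $O$. By G1, $\Phi_{C,M}$ has constant rank
near the operating point. It therefore maps a small neighborhood into an
embedded manifold whose dimension is that rank. Its restriction $\Phi_{S,M}$ has
the same rank, so it is a submersion into this manifold. The points of $O$ with
the original set-points outside $S$ thus cover a relative neighborhood of
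$(p^*,g_M^*)$. Take $O'$ small enough to be mapped into that neighborhood by
$\Phi_{C,M}$.

\emph{4) implies 3).} Suppose 3) fails. Take a minimal $M$, with $|M|\le k$,
that $C$ regulates and $S$ does not. Then $M\neq\emptyset$, and $S$ regulates
every proper subset of $M$. So the solutions of \eqref{eq:adj} form a line,
spanned by a pair $(x,\lambda)$ with all $\lambda_m\ne0$. Moreover $x\ne0$,
because $D_{C,M}$ is onto.

By the constant rank theorem, $\Phi_{S,M}$ maps a small neighborhood into a
hypersurface $h(p,g_M)=0$, with $\partial_ph\ne0$ and $\partial_gh=\lambda$ at
$(p^*,g_M^*)$. Near that point, $\partial h/\partial g_m$ keeps the sign of
$\lambda_m$. Impose only the limits $\lambda_m(g_m-g_m^*)\le0$, $m\in M$. There
are loads $p$ arbitrarily close to $p^*$ with $h(p,g_M^*)<0$. The fleet serves
them with $g_M=g_M^*$ at operating points tending to the given one. If $S$ served
such a load within the limits in the small neighborhood, then
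$0=h(p,g_M)\le h(p,g_M^*)<0$. So $S$ is not $k$-sufficient.

\emph{3) implies 1).} Suppose $v\in X\cap(C\setminus S)$ and $\capa_S(X)\le k$.
Replacing $X$ by its connected component containing $v$ does not increase
$\capa_S(X)$. So assume $X$ is connected, and put $\bar X=X\cup N(X)$. Let
$\mathcal R$ be the space of restrictions $\zeta|_{\bar X}$ of the pairs
$(\zeta,\delta u)\in\ker D_{S,\emptyset}$.

The $\nu|X|$ rows of $D_{S,\emptyset}$ at the buses of $X$ are independent. They
involve only $\zeta|_{\bar X}$ and $\delta u_{S\cap X}$. Hence
\[
\dim\mathcal R\le\nu|\bar X|+|S\cap X|-\nu|X|=\capa_S(X)\le k .
\]
Since $D_{S,\emptyset}$ is onto, there is a pair
$(\zeta^v,\delta u)\in\ker D_{S\cup\{v\},\emptyset}$ with $\delta u_v=1$. The
quantity $(A\zeta)_v$ depends only on $\zeta|_{\bar X}$. It vanishes on
$\mathcal R$ and equals $c_v\ne0$ at $\zeta^v$. So
$\mathcal R'=\mathcal R+\R\,\zeta^v|_{\bar X}$ has dimension $\dim\mathcal R+1$.

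Consider the monitored quantities that depend only on voltages in $\bar X$. The
common kernel of their derivatives is the line of rotations on $\bar X$. This is
clear in Model I. In Model II the voltage magnitudes force $\re\zeta=0$, and the
derivative of a squared current is then
$2|Y_e|^2V_iV_j\sin\theta_e\,\delta\theta_e$, whose coefficient is nonzero by G3.

Rotations belong to $\mathcal R$. We can therefore choose a set $M$ of
$\dim\mathcal R\le k$ of these quantities such that $J_M\mathcal R'=\R^M$, while
$\dim J_M\mathcal R\le|M|-1$. Then $C$ regulates $M$ and $S$ does not. So 3)
fails.
\end{proof}

\section{Proof of Theorem \ref{thm:greedy}}

\begin{proof}
We use the following theorem of Edmonds and Rota \cite[Sec.~11.1]{Oxley}. Let
$f$ be an integer-valued, nondecreasing, submodular set function. Then the sets
$U$ with $|U'|\le f(U')$ for all nonempty $U'\subseteq U$ are the independent
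sets of a matroid.

Put $b(X)=|C\cap X|+\nu|N(X)|-k-1$. This function is submodular, since
$|N(X)|=|X\cup N(X)|-|X|$ and $|X\cup N(X)|$ is a coverage function. For
$U\subseteq C$, let $f(U)=\min_{X\supseteq U}b(X)$. Then $f$ is nondecreasing.
Taking the union and the intersection of two minimizers shows that $f$ is
submodular.

Condition C1 for $S=C\setminus U$ states that $|U\cap X|\le b(X)$ whenever $X$
meets $U$. This is equivalent to $|U'|\le f(U')$ for all nonempty
$U'\subseteq U$. The choice $X=\mathcal N$ rules out $S=\emptyset$. So the
complements of the sets satisfying C1 are the independent sets of a matroid, and
the minimal sets are the bases of its dual. The stated procedure is the greedy
algorithm for an independent set $U$ of largest cost.

To test the removal of $v$, put $S'=S\setminus\{v\}$. Only the sets $X$ containing
$v$ need to be checked. Split each bus $i$ into an arc $i^-\to i^+$ of capacity
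$\nu$. Replace each line by arcs $i^+\to j^-$ and $j^+\to i^-$ of infinite
capacity. For $s\in S'$, join $s^+$ to a sink with capacity one. Take $v^+$ as the
source. Among cuts whose source side contains $i^+$ exactly for $i\in X$, the
least capacity is $\capa_{S'}(X)$. Thus $v$ can be removed if and only if there
is a flow of value $k+1$. This is decided by at most $k+1$ augmentations, each
taking time $O(|\mathcal E|)$.
\end{proof}

\section{Proofs of Theorem \ref{thm:rank} and Corollary \ref{cor:source}}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
Let $M'\ne\emptyset$. By Menger's theorem, some set $U$ of $\kappa(M',S)$ buses
meets every path from $\mathcal N(M')$ to $S$. The components of the network
without $U$ that meet $\mathcal N(M')$ contain no bus of $S$. On them, any
$\zeta$ produced by injections in $S$ is harmonic, and hence is determined
linearly by $\zeta|_U$. Constant values on $U$ give zero flows on $M'$. Therefore
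$\rho(M',S)\le\kappa(M',S)-1$. Subadditivity of rank shows that $\rho(M,S)$ is at
most the right side of \eqref{eq:rank}.

For the reverse inequality, use the notation of Appendix A. Now
$\Lambda=\operatorname{span}\{a_e:e\in M\}$ and $S\cap Z=\emptyset$. The map $L_w$
identifies $\X$ with the space of $b\in\Lambda$ for which $L_w^\dagger b$ is
constant on $S$. Hence $\rho(M,S)=\dim\Lambda-\dim\X$, and \eqref{eq:dim} gives
$\rho(M,S)=\dim\Sigma-|Z|$.

Let $F_j$ be the components of the graph formed by $K\cup M$. By
Lemma~\ref{lem:key} and $\Lambda\subseteq\Sigma$, every $\zeta\perp\Sigma$ is
constant on each $\mathcal N(F_j)$. Thus
\[
\rho(M,S)\ge\sum_j\big(|\mathcal N(F_j)|-1\big)-|Z|
=\sum_j\big(|\mathcal N(F_j)\setminus Z|-1\big).
\]
On any path from $\mathcal N(F_j)$ to $S$, the first bus outside $Z$ lies in
$\mathcal N(F_j)$. So $\mathcal N(F_j)\setminus Z$ is nonempty and has at least
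$\kappa(M\cap F_j,S)$ elements. Discarding the terms with $M\cap F_j=\emptyset$
proves \eqref{eq:rank}.

If \eqref{eq:hall} holds, every sum in \eqref{eq:rank} is at least $|M|$.
Conversely, if $S$ regulates $M$, then $|M'|=\rho(M',S)\le\kappa(M',S)-1$ for
every nonempty $M'\subseteq M$. Finally, $\rho(M,S)$ is the affine dimension of
the points $J_ML_w^\dagger\mathbf e_s$, $s\in S$. So the minimal sets in the last
assertion are affine bases.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:source}]
At $\theta=0$, $V=\mathbf 1$, $u=u^0$, the linearized active balance and active
flows are those of Model I with $w=B$. They do not involve $\delta V$. By
Theorem~\ref{thm:rank}, these rows are independent for almost every $B$. In the
reactive balance, the coefficient of $\delta V$ is
$\operatorname{diag}(\partial_VQ_i)-L_B$, which is negative definite. So the full
derivative is onto at such a point. One of its maximal minors is therefore a
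nonzero analytic function on the connected set of susceptances and operating
points. Its zero set is null.
\end{proof}

\section{Proof of Theorem \ref{thm:effort}}

\begin{proof}
We write the replacement as a ratio of determinants. Differentiating with
respect to a weight amounts to short-circuiting that line. We bound the
numerator by short-circuiting lines of the fan until one of its paths has
collapsed.

\emph{Step 1: a polynomial solution.} Consider the equations
\begin{equation}\label{eq:sys}
L_w\zeta=b:=\sum_{j=0}^k\alpha_j(\mathbf e_{s_j}-\mathbf e_v),\qquad
a_e^T\zeta=0\quad(e\in M).
\end{equation}
Set $\zeta_v=0$ and omit the redundant nodal equation at $v$. There remain $n+k$
unknowns $(\zeta,\alpha)$. Work over the field of rational functions of
$(w_e)_{e\in T}$. The $n-1$ nodal equations are independent. Together with
$a_e^T\zeta=0$ for all $e\in\mathcal E$, they have only the zero solution. We may
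therefore replace $M$ by a set of exactly $k$ lines for which the $n-1+k$
equations are independent and imply the original ones.

Let $(\zeta,\alpha)$ be the vector of signed maximal minors of this system. It
is a nonzero polynomial solution of \eqref{eq:sys}. Hence $b\not\equiv0$, since
$b=0$ forces $\alpha=0$ and $\zeta=0$. Each $w_e$ multiplies a matrix of rank one,
so every minor is affine in each $w_e$. Put $q=\sum_j\alpha_j$. Whenever $q\ne0$,
\begin{equation}\label{eq:ratio}
\Gamma_v\le\|b\|_1/|q| .
\end{equation}

For $F\subseteq T$, let a superscript $F$ denote the derivative
$\prod_{e\in F}\partial/\partial w_e$. Differentiating $L_w\zeta=b$ twice in $w_e$
gives $a_e^T\zeta^{\{e\}}=0$. Consequently,
\begin{equation}\label{eq:short}
L_w\zeta^F+\sum_{e\in F}a_e\,a_e^T\zeta^{F\setminus\{e\}}=b^F,\qquad
a_e^T\zeta^F=0\quad(e\in F).
\end{equation}
So $\zeta^F$ is the potential produced by $b^F$ in the network with the lines of
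$F$ contracted. We write $\osc$ for the maximum minus the minimum of a vector.

\emph{Step 2: $F$ contains no whole path of the fan.} Then $v,s_0,\dots,s_k$ lie
in distinct nodes of the contracted network. Summing the first equation of
\eqref{eq:short} over each of these nodes gives $\|b^F\|_1\le W\osc\zeta^F$. By
the maximum principle, $\zeta^F$ attains its extreme values among
$v,s_0,\dots,s_k$. These buses are connected by $T$, so
\begin{equation}\label{eq:up}
\|b^F\|_1\le W\sum_{e\in T\setminus F}|a_e^T\zeta^F| .
\end{equation}

Fix $e\in T\setminus F$ and put $F'=F\cup\{e\}$. Since $T$ is a tree, the ends of
$e$ remain distinct when $F$ is contracted. Let $g$ be the potential produced by
the injection $a_e$ in that contracted network. Then $a_f^Tg=0$ for $f\in F$, and
$L_wg\in\operatorname{span}\{a_f:f\in F'\}$. The maximum principle gives
$\osc g=a_e^Tg>0$.

Multiply the first equation of \eqref{eq:short}, written for $F'$, by $g^T$.
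Since $g^TL_w\zeta^{F'}=0$, we obtain $(a_e^Tg)(a_e^T\zeta^F)=g^Tb^{F'}$. The
entries of $b^{F'}$ sum to zero, so
$|g^Tb^{F'}|\le\frac12\|b^{F'}\|_1\osc g$. Hence
$|a_e^T\zeta^F|\le\frac12\|b^{F'}\|_1$, and \eqref{eq:up} yields
\begin{equation}\label{eq:rec}
\|b^F\|_1\le\frac W2\sum_{e\in T\setminus F}\|b^{F\cup\{e\}}\|_1 .
\end{equation}

\emph{Step 3: $F$ contains the path from $v$ to $s_j$.} We claim that
$\alpha_i^F=0$ for $i\ne j$. Up to sign, $\alpha_i$ is the determinant of the
system matrix with the column of $\alpha_i$ deleted. Call this matrix $G$. In it,
$w_e$ multiplies $l_er_e^T$, where $l_e$ and $r_e$ are $a_e$ with the entry at
$v$ deleted, padded with zeros. Collect these vectors, for $e\in F$, as the
columns of $l_F$ and $r_F$. The bordered determinant identity gives
\[
(\det G)^F=(-1)^{|F|}\det\begin{bmatrix}G&l_F\\ r_F^T&0\end{bmatrix}.
\]
In the bordered matrix, the column of $\alpha_j$ is minus the unit vector at the
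nodal row $s_j$. It is a signed sum of the border columns along the path from $v$
to $s_j$. So the determinant vanishes, proving the claim. It follows that
\begin{equation}\label{eq:end}
b^F=q^F(\mathbf e_{s_j}-\mathbf e_v),\qquad \|b^F\|_1=2|q^F| .
\end{equation}

Start from $F=\emptyset$ and apply \eqref{eq:rec} until \eqref{eq:end} applies.
Each set $F$ is reached in at most $|F|!\le\ell^{|F|}$ orders. Therefore
\begin{equation}\label{eq:det}
\|b\|_1\le2\sum_{F\subseteq T}(\ell W/2)^{|F|}\,|q^F| .
\end{equation}
Since $b\not\equiv0$, this shows that $q\not\equiv0$. So $q\ne0$ almost surely.

\emph{Step 4: averaging.} We use one-parameter fractional moments, as in
\cite{AM}. For any real $r$, a density bounded by $\phi$ gives
\[
\mathbb E|w_e-r|^{-\beta}\le2\phi\int_0^{1/(2\phi)}\tau^{-\beta}\,d\tau
=\frac{(2\phi)^\beta}{1-\beta}.
\]
Let $F=\{e_1,\dots,e_m\}$ with $q^F\not\equiv0$, and put $F_i=\{e_1,\dots,e_i\}$.
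Because $q$ is affine in each weight, almost surely
\[
\frac{q^F}{q}=\prod_{i=1}^m\frac{q^{F_i}}{q^{F_{i-1}}}
=\prod_{i=1}^m\frac1{w_{e_i}-r_i},
\]
where $r_i$ does not depend on $w_{e_1},\dots,w_{e_i}$. Integrating over
$w_{e_1}$, then $w_{e_2}$, and so on, gives
\[
\mathbb E|q^F/q|^\beta\le\Big(\frac{(2\phi)^\beta}{1-\beta}\Big)^{|F|}.
\]
This also holds if $q^F\equiv0$. Combining it with \eqref{eq:ratio},
\eqref{eq:det} and the subadditivity of $\tau\mapsto\tau^\beta$, we get
\[
\mathbb E\,\Gamma_v^\beta\le2^\beta\sum_{F\subseteq T}
\Big(\frac{(\ell W\phi)^\beta}{1-\beta}\Big)^{|F|},
\]
which is \eqref{eq:effort}.
\end{proof}

\section{Proof of Theorem \ref{thm:large}}

\begin{proof}
\emph{Assertion 1).} Take an operating point with $\theta=0$ and the given
set-points outside $S$. It is generic for almost every $B$. By
Theorem~\ref{thm:main}, some $M$ with $|M|\le k$ is regulated there by $C$ but not
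by $S$. The vectors $a_e$, $e\in M$, are then independent, and the fleet serves
all nearby loads with zero flow on $M$.

Rescale the rows of $J_M$ to $a_e^T$. By G1, the resulting map $D_{S,M}$ is not
onto for any positive $w$. Its minors are polynomials, so it is not onto for any
real $w$. Now restrict the map $(\theta,u_S)\mapsto p$ given by \eqref{eq:I} to
the subspace of $\R^n\times\R^S$ on which $\theta_e=0$ for all $e\in M$. Its
derivative is nowhere onto, so its image is null by Sard's theorem. Choose a
nearby load $p$ outside this image.

Fix a reference angle. The angles with all $|\theta_e|\le\pi/2$ that satisfy
\eqref{eq:I} at the buses outside $S$ form a compact set, possibly empty. On this
set $\max_{e\in M}|P_e|$ is positive, so it exceeds some $r>0$.

\emph{Assertion 2).} The argument is that of Wielandt's inequality. From
$\cos\gamma\,L_B\preceq L_w\preceq L_B$ we get
$L_B^\dagger\preceq L_w^\dagger\preceq\sec\gamma\,L_B^\dagger$. Hence, for
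zero-sum vectors $b$ and $b'$,
\[
\Big|b^TL_w^\dagger b'-\tfrac{\sec\gamma+1}2\,b^TL_B^\dagger b'\Big|
\le\tfrac{\sec\gamma-1}2\|b\|_B\|b'\|_B .
\]
Take $b\in\operatorname{span}\{a_e:e\in M\}$ with $\|b\|_B=1$, and let
$b'=\Pi_Sb$. Since $(\sec\gamma-1)/(\sec\gamma+1)=\tan^2(\gamma/2)$,
\[
b^TL_w^\dagger b'\ge\tfrac{\sec\gamma+1}2\,\|b'\|_B
\big(\|b'\|_B-\tan^2(\gamma/2)\big)>0 .
\]
The vectors $a_e$, $e\in M$, are independent because $M$ has no cycle. So every
nonzero combination of the flows on $M$ responds to some balanced redispatch of
$S$. Thus $\rho(M,S)=|M|$.

\emph{Assertion 3).} We reduce from unsatisfiability, as is done for sign
solvability in \cite{KLM}. Take a formula in conjunctive normal form with at
least one clause and no empty clause. Create buses $v_+$ and $v_-$, joined by the
monitored line. Add a bus for each literal, adjacent to $v_+$ and $v_-$. Add a bus
for each variable, adjacent to $v_+$ and to its two literals. Add a bus for each
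clause, adjacent to $v_-$ and to its literals. Let $S$ consist of the variable
buses and the clause buses.

At weights $w>0$, the set $S$ fails to regulate the line if and only if
\begin{equation}\label{eq:blind}
L_wx=\lambda(\mathbf e_{v_+}-\mathbf e_{v_-}),\qquad x|_S=0,\qquad \lambda>0
\end{equation}
has a solution. We show that this happens for some $w>0$ exactly when the formula
is satisfiable.

Let $x$ solve \eqref{eq:blind}. It has its maximum at $v_+$ and its minimum at
$v_-$, and these values differ. If $x_{v_+}=0$, a clause bus attains the maximum.
Since $x$ is harmonic there, $x_{v_-}=0$, a contradiction. So $x_{v_+}>0$, and the
variable buses show likewise that $x_{v_-}<0$. Harmonicity at the buses of $S$
now forces a literal with $x<0$ for each variable, and a literal with $x>0$ in
each clause. Making the literals with $x>0$ true satisfies the formula.

Conversely, take a satisfying assignment. Put $x=\pm2$ at $v_\pm$, $x=1$ at true
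literals, $x=-1$ at false literals, and $x=0$ on $S$. No line has equal values at
its ends. Every bus other than $v_\pm$ has a higher and a lower neighbor. So each
line lies on a strictly decreasing path from $v_+$ to $v_-$. Sum unit flows along
such paths, one for each line, and let $w_e$ be the flow on $e$ divided by the
drop of $x$. Then $w>0$ and \eqref{eq:blind} holds.

Finally, subdivide each unmonitored line by one new bus, and set all susceptances
to one. Eliminating the new buses turns any operating point into positive weights
on the original graph. Conversely, give the original buses angle zero and the new
bus on $e$ an angle $\vartheta_e\in[0,\pi/2)$. The effective weight of $e$ is then
$\frac12\cos\vartheta_e$, which can be any number in $(0,\frac12]$. Solvability of
\eqref{eq:blind} is unaffected by scaling all weights or by changing the weight
of the monitored line. So $S$ regulates this line at every operating point if and
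only if the formula is unsatisfiable.
\end{proof}

\section{Proof of Proposition \ref{prop:ctrl}}

\begin{proof}
By A2, the equilibrium and its output are smooth functions of $(u_S,p)$ near the
operating point. Since $D_{S,M}$ is onto, the steady-state equations with load
$p^*+d\omega$ can be solved smoothly for any prescribed $(\omega,g_M)$ near
$y^*$. So the derivative of the equilibrium output with respect to $u_S$ is onto.
Let $R$ be a right inverse of it.

Write $\bar\psi(\xi,p)$ and $\xi+r(\xi,p)$ for the equilibrium and its output when
$u_S=u_S^*+R\xi$. Then $r(0,p^*)=y^*$ and $\partial_\xi r(0,p^*)=0$. We work in a
neighborhood where $\|\partial_\xi r\|\le\frac12$. The map
$\Delta=\mathrm{id}-\Pi_{\mathcal Y}$ is $1$-Lipschitz and vanishes at $y^*$, and
\eqref{eq:ctrl} reads $\dot\xi=-\varepsilon(\xi+\Delta(y-\xi))$. For $p$ near
$p^*$, the map $\xi\mapsto-\Delta(r(\xi,p))$ is a contraction of a small ball. Its
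fixed point $\bar\xi$ tends to zero as $p\to p^*$. It gives a closed-loop
equilibrium, at which $y=\Pi_{\mathcal Y}(y-\bar\xi)\in\mathcal Y$.

Put $\tilde\psi=\psi-\bar\psi(\xi,p)$ and $\tilde\xi=\xi-\bar\xi$. Let $P\succ0$
solve $(\partial_\psi f)^TP+P\,\partial_\psi f=-2I$ at the operating point. We have
$y=\xi+r(\xi,p)+O(|\tilde\psi|)$. So in a small neighborhood there is a constant
$c_0$, independent of $\varepsilon$, such that
\begin{align*}
\tfrac{d}{dt}\,\tilde\psi^TP\tilde\psi&\le-|\tilde\psi|^2
+\varepsilon c_0|\tilde\psi|\big(|\tilde\psi|+|\tilde\xi|\big),\\
\tfrac{d}{dt}\,\tfrac12|\tilde\xi|^2&\le-\tfrac\varepsilon2|\tilde\xi|^2
+\varepsilon c_0|\tilde\psi||\tilde\xi| .
\end{align*}
The sum of the right sides is negative definite when
$\varepsilon(c_0+2c_0^2)<1$. This proves local exponential stability.
\end{proof}

\end{document}
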